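\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\secsum}{\mathtt{SecSum}}
\newcommand{\cs}{\mathtt{CountSketch}}
\newcommand{\hcs}{\mathtt{HybridSketch}}
\newcommand{\fix}{\mathtt{FixedSketch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eB}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Federated Frequency Estimation without Fresh Hashes:\\
One Fixed Table and Private Coins}
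\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication-optimal protocols for federated frequency estimation under secure
summation rely on shared hash functions that are independent of the data. With
$M$ rounds of clients, they save a factor of $\sqrt M$ by redrawing hashes in
every round. We ask what is lost if the hashes are never redrawn and the data
may depend on them. In the worst case, the loss is at most logarithmic. One
fixed public table and one private coin per client give $\ell_\infty$-error
$\tau$ with $\Ot(\lceil 1/(\tau\sqrt M)\rceil)$ bits per client. This matches
the lower bound for interactive protocols with shared randomness, and it is the
square root of the best cost previously available without shared randomness.
A multi-rate version adapts to the $\ell_1$-tail of the data. Adapting to the
$\ell_2$-tail, as count sketch does, turns out to be impossible: on a class of
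single-round instances that count sketch solves with polylogarithmically many
bits, every private-coin protocol over every finite abelian group needs
$\Omega(\tau^{-2/3})$ bits. Finally, we make the fixed sketch differentially
private at an additive cost that, for a given population, does not grow with
the number of rounds.
\end{abstract}

\section{Introduction}

In \emph{federated frequency estimation} (FFE), each client holds an item from
a domain of size $d$, and a server wants the frequency of every item up to an
additive error $\tau$. The clients arrive in $M$ rounds of $n$ clients each.
They communicate through secure summation ($\secsum$) \citep{bonawitz}, so the
server learns only the sum of the messages in each round. The cost of a
protocol is the number of bits in one client's message.

The standard solution is $\cs$ \citep{charikar,chen}. The server draws hash
functions, every client hashes its item with them, and $\secsum$ adds the
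results. For one round this costs $\Ot(1/\tau)$ bits. \citet{wu} point out that
the cost is lower when the frequency vector has a light $\ell_2$-tail. For
several rounds they compare three designs, which redraw none of the hashes, all
of them, or only the sign hashes ($\hcs$). Redrawing makes the errors of
different rounds cancel, which can reduce the error by a factor of $\sqrt M$.
With redrawn hashes the worst-case cost is $\Ot(1/(\tau\sqrt M))$, and this is
optimal \citep{huang,gascon}.

All three designs assume that the data are independent of the hashes. Yet a
hash function is public once it has been broadcast, and $\cs$ can be defeated
by inputs that depend on its hashes or merely on its earlier outputs
\citep{cohen22,woodruffzhou}. Redrawing also means that a client cannot prepare
its message before it knows its round. This suggests a fourth design, and the
question of this paper:
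\begin{quote}
\emph{Suppose that the encoder is fixed once and for all, is the same in every
round, and is known to whoever produces the data. Which of the guarantees of
sketching survive?}
\end{quote}

Existing methods suggest a quadratic loss. A deterministic linear sketch that
works for all inputs needs $\Omega(1/\tau^2)$ rows \citep{ganguly,nnw}, and the
bias of a fixed sketch need not average out over rounds. Alternatively, clients
can sample themselves privately and let the server recover the sample
\citep{cormode,gascon}. Accuracy $\tau$ on all items then takes a sample of
size $1/\tau^2$, or $\Ot(1/(M\tau^2))$ bits per client. We know of no better
bound without shared randomness. We show that the two methods can be combined
so that their errors \emph{multiply}.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We give a protocol, $\fix$, that attains the optimal worst-case cost up
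to logarithmic factors with no shared randomness (Theorem~\ref{thm:fix},
Corollary~\ref{cor:cost} and Table~\ref{tab}). The data may depend on the
encoder and on all earlier rounds. Thus neither the $1/\tau$ rate nor the
$\sqrt M$ gain requires fresh hashes.

\item We show that a fixed encoder can adapt to the hardness of the instance,
as measured by the $\ell_1$-tail (Theorem~\ref{thm:tail}). On homogeneous
geometric data, and on homogeneous Zipf data with exponent above one, it
matches the bound for $\hcs$ up to logarithmic factors.

\item We prove that adapting to the $\ell_2$-tail does require shared
randomness (Theorem~\ref{thm:lower}). The separation is exponential. It holds
for arbitrary randomized encoders, which may differ between clients, over any
finite abelian group.

\item We make $\fix$ centrally differentially private with a privacy error of
$\Ot(1/(nM\epsilon))$ (Theorem~\ref{thm:dp}). The corresponding term in
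\citet{wu} is $\Ot(1/(n\sqrt M\epsilon))$.
\end{enumerate}
The appendices contain all proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Shared randomness & Bits per client\\
\midrule
$\cs$, same hashes in all rounds & drawn once & $\Ot(1/\tau)$\\
Redrawn hashes \citep{huang,gascon} & drawn every round & $\Ot(1/(\tau\sqrt M))$\\
Deterministic sketch \citep{nnw} & none & $\Ot(1/\tau^2)$\\
Client sampling & none & $\Ot(1/(M\tau^2))$\\
$\fix$ (this paper) & none & $\Ot(1/(\tau\sqrt M))$\\
\midrule
Lower bound \citep{gascon} & unlimited & $\Omega(1/(\tau\sqrt M))$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of $\ell_\infty$-error $\tau$, for
$1\le 1/(\tau\sqrt M)\le n$.}
\label{tab}
\end{table}

\section{A Fixed Sketch for Federated Frequency Estimation}\label{sec:fix}

\textbf{Multi-Round FFE.}
Client $t\in[n]$ of round $m\in[M]$ holds $x_t^{(m)}\in[d]$, where
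$d\ge n\ge2$. There are $N=Mn$ clients in total. With $(\eB_i)_{i=1}^d$ the
standard basis, the local and global frequency vectors are
\[
f^{(m)}:=\frac1n\sum_{t=1}^n\eB_{x_t^{(m)}},\qquad
f:=\frac1M\sum_{m=1}^Mf^{(m)}.
\]
Messages lie in a finite abelian group $G$, the server sees their sum in each
round, and the cost is $\log_2|G|$ bits. We treat $\secsum$ as an ideal
primitive, since its internal masks do not affect the sum. An estimate $\hat f$
is \emph{$(\tau,p)$-correct} if $\Pbb\{\|\hat f-f\|_\infty>\tau\}\le p$.
Logarithms are natural unless marked otherwise, and $\Ot$ hides polylogarithmic
factors.

\textbf{Private Coins and Adaptive Data.}
In a \emph{private-coin} protocol, each client computes its message from its
item and its own independent coins. We say that the data are \emph{adaptive} if
the items of round $m$ may depend on the description of the protocol and on all
items, coins and messages of earlier rounds. They must be chosen before the
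coins of round $m$ are tossed. Clients are assumed to follow the protocol.

\textbf{Fixed Sketch.}
Fix an integer $W\ge1$ and let $L=\lceil4W\log d\rceil$. The \emph{table} is a
matrix $A$ with columns $a_1,\dots,a_d\in\{\pm1/\sqrt L\}^L$ such that
\begin{equation}\label{eq:inc}
|\ip{a_i}{a_j}|\le1/\sqrt W\qquad\text{for all }i\ne j.
\end{equation}
Such a table exists: by Hoeffding's inequality, random signs violate
\eqref{eq:inc} with probability less than $d^2e^{-L/(2W)}\le1$. Its number of
rows is comparable to the number of counters in a $\cs$ of width $W$.

\begin{algorithm}[t]
\caption{\textsc{Fixed Sketch for Federated Frequency Estimation}}\label{alg:fix}
\begin{algorithmic}[1]
\REQUIRE A table $A$ satisfying \eqref{eq:inc}, an expected sample size
$s\in[1,n]$, a prime $q\in(d,2d]$, and a capacity
$\kappa=\min\{n,\lceil6s+\log_2(2M/p)\rceil\}$.
\FOR{each client of each round, holding an item $x$}
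\STATE Toss a private coin $\xi\sim\mathrm{Bernoulli}(s/n)$.
\STATE Send $\sqrt L\,a_x\in\mathbb Z_{2n+1}^L$ and
$\xi\cdot(1,x,\dots,x^{2\kappa-1})\in\mathbb F_q^{2\kappa}$ to $\secsum$.
\ENDFOR
\STATE From the first parts of the $M$ sums, the server computes $Af$.
\STATE From the second part of each sum, it recovers the histogram of the
clients with $\xi=1$. It aborts if some round has more than $\kappa$ of them.
\STATE Let $g$ be the sum of these $M$ histograms divided by $Ms$.
\RETURN $\hat f=g+A^\top(Af-Ag)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fix} gives the server two crude estimates of $f$. The first
is the deterministic estimate $A^\top Af$ of \citet{nnw}, with error up to
$1/\sqrt W$. The second is the sample frequency $g$, with error about
$1/\sqrt{Ms}$. The server uses the second to estimate the bias of the first,
which leaves
\begin{equation}\label{eq:product}
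\hat f-f=(A^\top A-I)(f-g).
\end{equation}
The first factor has small entries for every dataset. The second is a sum of
centered terms whose randomness the data cannot anticipate. This form of
correction is the \emph{difference estimator} of survey sampling
\citep{cassel}, and \citet{horvath} similarly pair a biased compressor with an
unbiased one. Sampling followed by exact sparse recovery under $\secsum$ is
used by \citet{gascon}. Our observation is that an incoherent table supplies
good auxiliary variables for all $d$ frequencies at once.

\begin{theorem}[Worst-case bound for $\fix$]\label{thm:fix}
Let $p\in(0,1)$ and $\lambda:=\log(4d/p)$, and suppose that $Ms\ge\lambda$. For
adaptive data, with probability at least $1-p$, Algorithm~\ref{alg:fix} does
not abort and
\[
\|\hat f-f\|_\infty\le3\sqrt{\frac{\lambda}{MWs}}.
\]
Each client sends $O\big(W\log d\log n+(s+\log(2M/p))\log d\big)$ bits.
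\end{theorem}

The cost is governed by $W+s$, while the error is governed by $Ws$. Balancing
the two parameters gives our first main result.

\begin{corollary}[Optimal cost without shared randomness]\label{cor:cost}
For all $\tau,p\in(0,1)$ there is a private-coin protocol, with the same encoder
for all clients and rounds, that is $(\tau,p)$-correct on adaptive data and
uses
\[
O\Big(\min\Big\{n,\ \Big\lceil\frac1{\tau\sqrt M}\Big\rceil\log\frac{dM}p\Big\}
\cdot\log d\Big)\quad\text{bits per client.}
\]
\end{corollary}

\textbf{Fixed Sketch vs.\ Random Sketches.}
\citet[Theorem~4]{gascon} prove that a protocol that is $(\tau,1/5)$-correct on
all datasets needs $\Omega(\min\{n,1/(\tau\sqrt M)\})$ bits, in our
normalization. Their bound allows shared randomness and interaction, and uses
data fixed in advance. Corollary~\ref{cor:cost} is therefore optimal up to
logarithmic factors. For $M=1$, constant $p$ and $d\le n^{O(1)}$, it gives
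$O(\tau^{-1}\log^2n)$ bits. This agrees with the worst-case bound for $\cs$ in
\citet{wu}, including the logarithms. As with $\cs$, what the server sees in a
round can be simulated from that round's histogram, so the sampled items are
not linked to their owners.

\section{Adapting to the Instance without Shared Randomness}\label{sec:adapt}

We compare two measures of the hardness of an instance:
\[
H_1(f,\tau):=\sum_i\min\{1,f_i/\tau\},\qquad
H_2(f,\tau):=\sum_i\min\{1,f_i^2/\tau^2\}.
\]
They satisfy $H_2\le H_1\le1/\tau$. \citet{wu} show that $\cs$ needs only width
$O(1+H_2(f,\tau))$. For \emph{homogeneous} data, meaning $f^{(m)}=f$ for all
$m$, their bound for $\hcs$ gives width $O(1+H_2(f,\tau\sqrt M))$. We show that
private coins can achieve $H_1$ but not $H_2$.

\textbf{Multi-Rate Fixed Sketch.}
When the tail is light, many more clients can be sampled, because repeated
items take no extra room. The right sampling rate is unknown, so clients use
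all dyadic rates, a standard device in sketching. The server must also remove
the sampling noise of the frequent items. It does so by decoding with vectors
orthogonal to their columns.

We now take a table with columns $a_i\in\{\pm1/\sqrt L\}^L$ such that
\begin{equation}\label{eq:rip}
\tfrac23\|v\|_2^2\le\|Av\|_2^2\le\tfrac43\|v\|_2^2
\qquad\text{for all $32W$-sparse }v\in\R^d.
\end{equation}
Such a table exists with $L=O(W\log d)$ \citep{baraniuk}. Given $Ac$ and
$\|c\|_1$ for a histogram $c$, a linear program decides whether $c$ is
$16W$-sparse and, if so, recovers it (Lemma~\ref{lem:lp}).
Algorithm~\ref{alg:tail} uses this to read its samples.

\begin{algorithm}[t]
\caption{\textsc{Multi-Rate Fixed Sketch}}\label{alg:tail}
\begin{algorithmic}[1]
\REQUIRE A table $A$ satisfying \eqref{eq:rip}, and the rates
$\mathcal R=\{2^{-\ell}:0\le\ell\le\lceil\log_2n\rceil\}$.
\FOR{round $m=1,\dots,M$}
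\STATE For every $\rho\in\mathcal R$, each client tosses two independent
$\mathrm{Bernoulli}(\rho)$ coins. They define a \emph{pilot sample} and a
\emph{main sample} at rate $\rho$.
\STATE For each of its coins $\xi$, a client holding $x$ sends
$\xi\cdot(1,\sqrt L\,a_x)\in\mathbb Z_{2n+1}^{L+1}$ to $\secsum$.
\STATE The server reads $Af^{(m)}$ from rate $1$. It selects the largest $\rho$
whose pilot sample has at most $4W$ distinct items, and calls this set of items
$S$.
\STATE It recovers the histogram $c'$ of the main sample at rate $\rho$ and
sets $g=c'/(n\rho)$. It aborts if no rate qualifies or if $c'$ is not
$16W$-sparse.
\STATE For $j\in[d]$, let $y_j$ be the shortest vector with $\ip{y_j}{a_j}=1$
and $\ip{y_j}{a_i}=0$ for all $i\in S\setminus\{j\}$. Set
$\hat f^{(m)}_j=g_j+\ip{y_j}{Af^{(m)}-Ag}$.
\ENDFOR
\RETURN $\hat f=\frac1M\sum_{m=1}^M\hat f^{(m)}$.
\end{algorithmic}
\end{algorithm}

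\begin{theorem}[Instance-specific bound]\label{thm:tail}
Let $p\in(0,1)$ and $\Lambda:=10\log(dM/p)$, and let $W\ge2\Lambda$ be an
integer. Let $T_m$ be the sum of all but the $W$ largest entries of $f^{(m)}$.
For adaptive data, with probability at least $1-p$, Algorithm~\ref{alg:tail}
does not abort and
\[
\|\hat f-f\|_\infty\le\frac{12\Lambda}{MW}\sqrt{\sum_{m=1}^MT_m^2}.
\]
Each client sends $O(W\log d\log^2n)$ bits.
\end{theorem}

\begin{corollary}[Sketch size]\label{cor:size}
For homogeneous data, Algorithm~\ref{alg:tail} is $(\tau,p)$-correct whenever
$W\ge12\Lambda\max\{1,H_1(f,\tau\sqrt M)\}$.
\end{corollary}

\textbf{Fixed Sketch vs.\ Deterministic and Hybrid Sketches.}
For one round and $\Ot(W)$ counters, the deterministic guarantee of
\citet[Corollary~6]{nnw} is $T_1/\sqrt W$. Theorem~\ref{thm:tail} gives
$\Ot(T_1/W)$. When $f_i\propto2^{-i}$, both $H_1(f,\tau)$ and $H_2(f,\tau)$ have
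order $\log(1/\tau)$ for small $\tau$ and large $d$. When $f_i\propto i^{-a}$
with $a>1$, both have order $\tau^{-1/a}$. For these distributions a fixed
table matches the bound for $\hcs$ up to logarithmic factors.

\textbf{A Limit on Private Coins.}
The two measures differ most when the tail is heavy in total but spread thinly.
If $\|f\|_2=O(\tau)$, then $H_2=O(1)$ and $\cs$ needs only $O(\log d\log n)$
bits, whereas $H_1=\Theta(1/\tau)$. Deterministic linear sketches cannot have
$\ell_2$-tail guarantees \citep{cdd}. However, Theorem~\ref{thm:fix} shows that
deterministic lower bounds can fail once clients toss coins. Our second main
result is that a polynomial barrier remains in this case.

\begin{theorem}[No $\ell_2$-adaptivity with private coins]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let
$\tau\in(0,1)$, $n\ge\tau^{-2}$ and $d\ge2n$, and let $G$ be an abelian group
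with $|G|\le2^b$, where $b\ge1$. Consider a single-round protocol in which the
clients act independently, client $t$ draws its message from an arbitrary
distribution $\mu_{t,i}$ on $G$ when it holds item $i$, and the server applies
an arbitrary randomized decoder to the sum. If the protocol is
$(\tau,1/4)$-correct on every dataset with $\|f\|_2\le C_0\tau$, then
\[
b\ge c_0\,\tau^{-2/3}.
\]
\end{theorem}

\begin{corollary}[Amount of shared randomness]\label{cor:seed}
If the protocol in Theorem~\ref{thm:lower} may also use $R$ shared random bits
that are independent of the data, then $b\ge c_02^{-R}\tau^{-2/3}$. For
$n=\lceil\tau^{-2}\rceil$ and $d=2n$, the number of shared bits needed to solve
these instances with $\mathrm{polylog}(1/\tau)$ communication is
$\Theta(\log(1/\tau))$.
\end{corollary}

No fixed distribution over datasets can prove Theorem~\ref{thm:lower}, since
some choice of hashes for $\cs$ succeeds on it. The hard instances must be
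built from the protocol, and a randomized encoder has no kernel from which to
build them. We first choose the items of some clients so that no further
message adds much entropy to the sum. Against this background, the messages of
a small group of clients act approximately as phase shifts in the Fourier
domain. Because $G$ has at most $2^b$ characters, the phase vectors lie close
to a real subspace of dimension $O(b)$. Its orthogonal complement then plays
the role of the kernel.

The link between entropy increments and near-invariance under translation goes
back to \citet{kv}. Projecting a basis vector onto a kernel is the usual last
step in deterministic lower bounds \citep{cdd,nnw}. \citet{acharya} separate
private from public coins in the local model, but there $\log_2d$ bits already
suffice to send an item, so that separation concerns logarithmic message sizes.

\section{Differentially Private Fixed Sketch}\label{sec:dp}

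As in \citet{wu}, we consider central differential privacy (DP): the server is
trusted and only its output is released. In this section the dataset is fixed
in advance, though it may depend on the table. A mechanism is
\emph{$(\epsilon,\delta)$-DP} if its output laws $P,P'$ on any two datasets that
differ in one client's item satisfy $P(\mathcal E)\le e^\epsilon P'(\mathcal
E)+\delta$ for all events $\mathcal E$.

The output of Algorithm~\ref{alg:fix} depends on the data only through the pair
$(g,A(f-g))$. We add noise to this pair once, rather than once per round. An
unsampled client contributes a vector of norm $1/N$. A sampled client
contributes more, but is protected by privacy amplification through sampling
\citep{klnrs}.

\begin{theorem}[DP fixed sketch]\label{thm:dp}
Let $\epsilon,\delta,p\in(0,1)$ and $\lambda:=\log(4d/p)$, and suppose that
$Ms\ge\max\{\lambda,W\log(2/\delta)\}$. Run Algorithm~\ref{alg:fix} with
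$\min\{p,\delta/10\}$ in place of $p$ in the definition of $\kappa$, and release
$\tilde f=\hat f+Z_1+A^\top Z_2$. Here $Z_1\in\R^d$ and $Z_2\in\R^L$ have
independent $\mathcal N(0,\sigma^2)$ entries, where
\[
\sigma=C_1\sqrt{\log(2/\delta)}\,\Big(\frac1{N\epsilon}+\frac1{Ms}\Big)
\]
for a sufficiently large absolute constant $C_1$. Then $\tilde f$ is
$(\epsilon,\delta)$-DP. Moreover, with probability at least $1-2p$,
\[
\|\tilde f-f\|_\infty\le C\bigg(\sqrt{\frac\lambda{MWs}}
+\frac{\sqrt{\lambda\log(2/\delta)}}{nM\epsilon}\bigg),
\]
where $C$ is an absolute constant.
\end{theorem}

Up to constants, the first term is the non-private error and the second is the
error of the Gaussian mechanism applied to the exact histogram. The privacy
term of \citet{wu} is larger by a factor of $\sqrt M$, a loss they conjectured
to be avoidable. Theorem~\ref{thm:dp} avoids it while keeping the optimal
worst-case compression error. It does not keep their $\ell_2$-tail compression
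term.

\section{Concluding Remarks}

Shared hash functions have been used in FFE to obtain the $1/\tau$ rate, the
$\sqrt M$ gain from multiple rounds, and adaptivity to the tail of the data. A
fixed table with private coins provides the first two, together with adaptivity
to the $\ell_1$-tail. Adaptivity to the $\ell_2$-tail requires shared
randomness.

Our worst-case bound is tight up to logarithmic factors, but we do not know
whether Theorem~\ref{thm:lower} is. On instances with $\|f\|_2\le C_0\tau$, the
private-coin cost lies between $\Omega(\tau^{-2/3})$ and $\Ot(\tau^{-1})$. We
conjecture that the upper bound is the truth. Our decoders take time polynomial
in $d$, and we have not evaluated them empirically. Sublinear-time decoding and
privacy against an untrusted server are natural next steps.

\begin{thebibliography}{99}\small

\bibitem[Acharya and Sun(2019)]{acharya}
J.~Acharya and Z.~Sun. Communication complexity in locally private distribution
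estimation and heavy hitters. \emph{ICML}, 2019.

\bibitem[Baraniuk et~al.(2008)]{baraniuk}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the
restricted isometry property for random matrices. \emph{Constructive
Approximation}, 28, 2008.

\bibitem[Bonawitz et~al.(2017)]{bonawitz}
K.~Bonawitz et al. Practical secure aggregation for privacy-preserving machine
learning. \emph{CCS}, 2017.

\bibitem[Cand\`es(2008)]{candes}
E.~Cand\`es. The restricted isometry property and its implications for
compressed sensing. \emph{Comptes Rendus Math\'ematique}, 346, 2008.

\bibitem[Cassel et~al.(1976)]{cassel}
C.~Cassel, C.-E.~S\"arndal, and J.~Wretman. Some results on generalized
difference estimation and generalized regression estimation for finite
populations. \emph{Biometrika}, 63, 1976.

\bibitem[Charikar et~al.(2002)]{charikar}
M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data
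streams. \emph{ICALP}, 2002.

\bibitem[Chen et~al.(2023)]{chen}
W.-N.~Chen, A.~\"Ozg\"ur, G.~Cormode, and A.~Bharadwaj. The communication cost
of security and privacy in federated frequency estimation. \emph{AISTATS},
2023. arXiv:2211.10041.

\bibitem[Cohen et~al.(2009)]{cdd}
A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term
approximation. \emph{Journal of the AMS}, 22, 2009.

\bibitem[Cohen et~al.(2022)]{cohen22}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, M.~Shechner, and U.~Stemmer. On the
robustness of CountSketch to adaptive inputs. \emph{ICML}, 2022.

\bibitem[Cormode and Bharadwaj(2022)]{cormode}
G.~Cormode and A.~Bharadwaj. Sample-and-threshold differential privacy:
Histograms and applications. \emph{AISTATS}, 2022.

\bibitem[Dwork and Roth(2014)]{dworkroth}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

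\bibitem[Freedman(1975)]{freedman}
D.~Freedman. On tail probabilities for martingales. \emph{Annals of
Probability}, 3, 1975.

\bibitem[Ganguly(2008)]{ganguly}
S.~Ganguly. Lower bounds on frequency estimation of data streams. \emph{CSR},
2008.

\bibitem[Gasc\'on et~al.(2023)]{gascon}
A.~Gasc\'on, P.~Kairouz, Z.~Sun, and A.~T.~Suresh. Federated heavy hitter
recovery under linear sketching. \emph{ICML}, 2023. arXiv:2307.13347.

\bibitem[Horv\'ath and Richt\'arik(2021)]{horvath}
S.~Horv\'ath and P.~Richt\'arik. A better alternative to error feedback for
communication-efficient distributed learning. \emph{ICLR}, 2021.

\bibitem[Huang et~al.(2021)]{huang}
Z.~Huang, Y.~Qiu, K.~Yi, and G.~Cormode. Frequency estimation under multiparty
differential privacy: One-shot and streaming. arXiv:2104.01808, 2021.

\bibitem[Kaimanovich and Vershik(1983)]{kv}
V.~Kaimanovich and A.~Vershik. Random walks on discrete groups: Boundary and
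entropy. \emph{Annals of Probability}, 11, 1983.

\bibitem[Kasiviswanathan et~al.(2011)]{klnrs}
S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can
we learn privately? \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem[Nelson et~al.(2012)]{nnw}
J.~Nelson, H.~L.~Nguyen, and D.~P.~Woodruff. On deterministic sketching and
streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

\bibitem[Newman(1991)]{newman}
I.~Newman. Private vs.\ common random bits in communication complexity.
\emph{Information Processing Letters}, 39, 1991.

\bibitem[Woodruff and Zhou(2026)]{woodruffzhou}
D.~P.~Woodruff and S.~Zhou. The adversarial robustness of sketching and
streaming algorithms. arXiv:2607.14432, 2026.

\bibitem[Wu et~al.(2023)]{wu}
J.~Wu, W.~Zhu, P.~Kairouz, and V.~Braverman. Private federated frequency
estimation: Adapting to the hardness of the instance. \emph{NeurIPS}, 2023.
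arXiv:2306.09396.

\end{thebibliography}

\appendix

\section{Missing Proofs for Section \ref{sec:fix}}

We use the inequality of \citet{freedman} in the following form. Suppose that
martingale differences $X_k$ satisfy $|X_k|\le\beta$ and that their conditional
variances sum to at most $v$, almost surely. Then for every $\lambda>0$,
\begin{equation}\label{eq:freedman}
\Pbb\Big\{\Big|\sum_kX_k\Big|>\sqrt{2v\lambda}+\tfrac23\beta\lambda\Big\}
\le2e^{-\lambda}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:fix}}

\begin{proof}
\textbf{Decoding.}
In each round, every coordinate of the first part of the sum is an integer in
$[-n,n]$, so it is determined by its residue modulo $2n+1$. This gives $Af$.

The first coordinate of the second part is the sample size, since $n<q$.
Suppose that it is at most $\kappa$. The sample histogram is then
$\kappa$-sparse. Any set of at most $2\kappa$ vectors
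$(1,i,\dots,i^{2\kappa-1})$ with distinct $i\in[d]$ is linearly independent over
$\mathbb F_q$. Hence the sum determines the histogram modulo $q$, and therefore
exactly. It can be computed by Reed--Solomon syndrome decoding.

The sample size is binomial with mean $s$, so it is at least $k\ge6s$ with
probability at most $2^{-k}$. By the choice of $\kappa$ and a union bound over
the rounds, the algorithm aborts with probability at most $p/2$. A message has
$L\log_2(2n+1)+2\kappa\log_2q$ bits, which gives the stated cost.

\textbf{Error.}
Let $\rho=s/n$, and define $g$ from the true samples whether or not the
algorithm aborts. List the $N$ clients in order of their rounds, with items
$x_k$ and coins $\xi_k$. Then $f-g=\frac1N\sum_k(1-\xi_k/\rho)\eB_{x_k}$. The
columns of $A$ are unit vectors, so \eqref{eq:product} gives
\[
\hat f_j-f_j=\sum_{k=1}^NX_k,\qquad
X_k:=\frac1N\Big(1-\frac{\xi_k}\rho\Big)\ip{a_j}{a_{x_k}}\,\ind{x_k\ne j}.
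\]
The coin $\xi_k$ is independent of $x_1,\dots,x_k$ and of the earlier coins, so
the $X_k$ are martingale differences. We have $|1-\xi_k/\rho|\le1/\rho$,
$\E(1-\xi_k/\rho)^2\le1/\rho$ and $N\rho=Ms$. By \eqref{eq:inc}, inequality
\eqref{eq:freedman} applies with $\beta=1/(Ms\sqrt W)$ and $v=1/(MsW)$. Since
$\lambda\le Ms$,
\[
\sqrt{2v\lambda}+\tfrac23\beta\lambda
\le\big(\sqrt2+\tfrac23\big)\sqrt{\frac{\lambda}{MWs}}.
\]
A union bound over $j$ adds $2de^{-\lambda}=p/2$ to the failure probability.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cost}}

\begin{proof}
With $s=\kappa=n$ we have $g=f$, so the table can be omitted and the cost is
$O(n\log d)$. Now let $W=\lceil3/(\tau\sqrt M)\rceil$ and
$s=W\lceil\lambda\rceil$. If $s>n$, the exact protocol already meets the claimed
bound. Otherwise Theorem~\ref{thm:fix} gives error at most
$3/(W\sqrt M)\le\tau$ with $O(W\log(dM/p)\log d)$ bits, and we use the cheaper
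of the two protocols.
\end{proof}

\section{Missing Proofs for Section \ref{sec:adapt}}

\subsection{Proof of Theorem \ref{thm:tail}}

\begin{lemma}\label{lem:lp}
Assume \eqref{eq:rip}. Given $Ac$ and $\|c\|_1$ for a vector $c\ge0$, one can
decide whether $c$ is $16W$-sparse, and recover $c$ if it is.
\end{lemma}

\begin{proof}
Find any $\tilde c\ge0$ with $A\tilde c=Ac$ and $\sum_i\tilde c_i=\|c\|_1$.
\citet{candes} shows that if the restricted isometry constant of order $2k$ is
below $\sqrt2-1$, then every $k$-sparse $v$ is the unique minimizer of
$\|z\|_1$ subject to $Az=Av$. Here the constant is at most $1/3$ for $k=16W$.
Since $\|\tilde c\|_1=\|c\|_1$, the two vectors are equal whenever either is
$16W$-sparse. It therefore suffices to inspect $\tilde c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
A message has $2|\mathcal R|(L+1)\log_2(2n+1)=O(W\log d\log^2n)$ bits. Put
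$U=S\cup\{j\}$, and let $A_U$ consist of the columns indexed by $U$. By
\eqref{eq:rip}, the vector $y_j=A_U(A_U^\top A_U)^{-1}\eB_j$ exists and
$\|y_j\|_2^2\le3/2$.

\textbf{The pilot sample.}
Condition on the past and on the items of round $m$, and let $c=nf^{(m)}$. The
number of distinct items in a sample at rate $\rho$ is a sum of independent
indicators. Its mean $D(\rho)=\sum_i\big(1-(1-\rho)^{c_i}\big)$ satisfies
\begin{equation}\label{eq:D}
\tfrac12\sum_i\min\{1,\rho c_i\}\le D(\rho)\le W+\rho nT_m.
\end{equation}
Call the round \emph{good} if a rate $\rho$ is selected and
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho=1$ or $1/\rho\le2nT_m/W$;
\item $D(\rho)\le8W$;
\item $\rho c_i\le\Lambda$ for every $i\notin S$.
\end{enumerate}
Given the items, this event depends only on the pilot coins.

Let $\rho_0$ be the largest rate with $\rho_0nT_m\le W$. It exists because the
smallest rate is at most $1/n$. By \eqref{eq:D}, $D(\rho_0)\le2W$. By a
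Chernoff bound, the pilot sample at rate $\rho_0$ has at most $4W$ distinct
items except with probability $e^{-2W/3}\le e^{-\Lambda}$. In that case a rate
$\rho\ge\rho_0$ is selected, and (a) follows from the maximality of $\rho_0$.

A rate with $D(\rho)>8W$ qualifies with probability at most
$e^{-D(\rho)/8}\le e^{-\Lambda}$. An item with $\rho c_i>\Lambda$ is missed by
the pilot sample at rate $\rho$ with probability at most $e^{-\Lambda}$.
Finally, in a good round, the main sample at the selected rate has more than
$16W$ distinct items with probability at most $e^{-8W/3}\le e^{-\Lambda}$. There
are at most $d$ rates. Hence all rounds are good and none aborts, except with
probability at most $M(2+d+d^2)e^{-\Lambda}\le p/2$.

\textbf{The error of one round.}
Condition also on the pilot coins of a good round. If $\rho=1$, its error is
zero. Otherwise let $\xi_t$ be the coins of the main sample at rate $\rho$, and
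define $g$ from the true sample. Writing $x_t=x_t^{(m)}$, the constraints on
$y_j$ give
\begin{equation}\label{eq:round}
\frac{\hat f^{(m)}_j-f^{(m)}_j}{M}
=\sum_{t=1}^n\frac1N\Big(1-\frac{\xi_t}\rho\Big)\ip{y_j}{a_{x_t}}\,
\ind{x_t\notin S\cup\{j\}}.
\end{equation}
The terms are independent and centered. By (a), $1/(\rho N)\le2T_m/(MW)$, so
each has absolute value at most $3T_m/(MW)$.

For $i\notin S$ put $w_i=\rho c_i/\Lambda$. By (c), $w_i\le\min\{1,\rho c_i\}$.
By (b) and \eqref{eq:D}, $\sum_{i\notin S}w_i\le16W$. Therefore
\[
\sum_{i\notin S}w_i\ip{y_j}{a_i}^2
\le\max_{|U'|\le16W}\|A_{U'}^\top y_j\|_2^2\le\tfrac43\cdot\tfrac32=2.
\]
The variances of the terms in \eqref{eq:round} thus sum to at most
\[
\frac1{\rho N^2}\sum_{i\notin S}c_i\ip{y_j}{a_i}^2
\le\frac{2\Lambda}{(\rho N)^2}\le\frac{8\Lambda T_m^2}{(MW)^2}.
\]

\textbf{Summing over rounds.}
For adaptive data, $T:=(\sum_mT_m^2)^{1/2}$ is random. Fix $V>0$. In each round,
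reveal first the items, then the pilot coins, and then the main coins client by
client. Keep the terms \eqref{eq:round} of round $m$ if the round is good and
$\sum_{m'\le m}T_{m'}^2\le V^2$, and replace them by zero otherwise. This
decision is made before the main coins of the round are revealed. We obtain
martingale differences with $\beta=3V/(MW)$ and $v=8\Lambda V^2/(MW)^2$. By
\eqref{eq:freedman}, their sum exceeds $6\Lambda V/(MW)$ in absolute value with
probability at most $2e^{-\Lambda}$.

Take a union bound over $j\in[d]$ and over $V=2^k/n$ for
$0\le k\le\lceil\log_2(n\sqrt M)\rceil$. There are at most $2dM$ values of $V$,
so the failure probability is at most $4d^2Me^{-\Lambda}\le p/2$.

Suppose that none of the above failures occurs. If $T=0$, then (a) forces
$\rho=1$ in every round and $\hat f=f$. Otherwise $1/n\le T\le\sqrt M$, so one
of the values satisfies $T\le V\le2T$. For this value no term was replaced, and
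$\|\hat f-f\|_\infty\le12\Lambda T/(MW)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:size}}

\begin{proof}
Let $H=H_1(f,\tau\sqrt M)$. At most $H\le W$ entries of $f$ are at least
$\tau\sqrt M$, and the other entries sum to at most $\tau\sqrt M H$. Hence
$T_m\le\tau\sqrt MH$ for all $m$, and Theorem~\ref{thm:tail} bounds the error
by $12\Lambda\tau H/W\le\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We choose a small absolute constant $\eta\in(0,1)$ in Step 4, and then $c_0$ and
$C_0$ depending only on $\eta$. Suppose that $b<c_0\tau^{-2/3}$. Since $b$ only
enters as an upper bound on $\log_2|G|$, we may increase it to
$\lceil c_0\tau^{-2/3}\rceil$. Then $b$ is an integer and
\begin{equation}\label{eq:b}
c_0\tau^{-2/3}\le b\le2c_0\tau^{-2/3}.
\end{equation}
In particular $n\ge\tau^{-2}\ge(b/(2c_0))^3$, so $n/b\ge(2c_0)^{-3}$. Set
\[
J=16b,\qquad K=100b,\qquad r=\Big\lfloor\frac{\eta n}{128b}\Big\rfloor.
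\]
For small enough $c_0$ we have $K\le n/2$ and $r\ge\eta n/(256b)$.

\paragraph{Step 1: A saturating background.}
Let $\mathrm H$ denote entropy in nats, and let $\gamma=4b/n$. Start with $B=0$.
Suppose that there are an unused client $t$ and two distinct unused items
$i,i'$ such that an independent $Y\sim\frac12(\mu_{t,i}+\mu_{t,i'})$ satisfies
$\mathrm H(B+Y)>\mathrm H(B)+\gamma$. Then make $t$ a \emph{background} client,
holding $i$ or $i'$ with equal probability. Mark $t,i,i'$ as used, replace $B$
by $B+Y$, and repeat. Since $\mathrm H(B)\le b$, the process stops after at most
$n/4$ steps.

Choose $r$ unused clients and call them \emph{active}. Choose $K$ unused items
and rename them $1,\dots,K$. Give all remaining clients fixed, distinct, unused
items outside $[K]$. This is possible because $d\ge2n$.

Let $\phi(z)=\sqrt{\Pbb\{B=z\}}$, a unit vector in $\ell_2(G)$, and let
$\phi_y(z)=\phi(z-y)$. Fix an active client $t$ and distinct $i,i'\in[K]$. Let
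$Y\sim\frac12(\mu_{t,i}+\mu_{t,i'})$, and let $Q$ be the law of $B+Y$. The
inequality $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ and the stopping rule
give
\[
\E\|\phi_Y-\sqrt Q\|_2^2\le\E\,\mathrm{KL}(\phi_Y^2\,\|\,Q)
=\mathrm H(B+Y)-\mathrm H(B)\le\gamma.
\]
So $\phi_Y$ has variance at most $\gamma$, and
$\E\|\phi_Y-\phi_{Y'}\|_2^2\le2\gamma$ for an independent copy $Y'$. Each
ordered pair of mixture components has probability $1/4$. Hence for all
$i,i'\in[K]$, equal or not, and independent $Y_{t,i}\sim\mu_{t,i}$ and
$Y'_{t,i'}\sim\mu_{t,i'}$,
\[
\E\|\phi_{Y_{t,i}}-\phi_{Y'_{t,i'}}\|_2^2\le8\gamma.
\]
In particular, some $y_t\in G$ satisfies
$\E\|\phi_{Y_{t,1}}-\phi_{y_t}\|_2^2\le8\gamma$. By the triangle inequality,
$\E\|\phi_{Y_{t,i}}-\phi_{y_t}\|_2^2\le32\gamma$ for all $i\in[K]$. We may
subtract $y_t$ from every message of client $t$, since the server can add it
back. So assume that $y_t=0$.

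For a character $\chi$ of $G$, write $\hat\phi(\chi)=\sum_z\phi(z)\chi(z)$. By
Parseval's identity, $\nu(\chi):=|\hat\phi(\chi)|^2/|G|$ is a probability
distribution on the characters. Also $\hat\phi_y(\chi)=\chi(y)\hat\phi(\chi)$,
so $\|\phi_y-\phi\|_2^2=\E_{\chi\sim\nu}|1-\chi(y)|^2$. Define vectors
$E(\chi),u(\chi)\in\R^K$ by
\[
E_i(\chi):=\sum_{t\text{ active}}\E|1-\chi(Y_{t,i})|^2,\qquad
u_i(\chi):=\sum_{t\text{ active}}\E\im\chi(Y_{t,i}).
\]
We have shown that
\begin{equation}\label{eq:energy}
\E_{\chi\sim\nu}E_i(\chi)\le32\gamma r\le\eta\qquad\text{for every }i\in[K].
\end{equation}

\paragraph{Step 2: The phase vectors lie near a subspace.}
Let $\sigma=16K\sqrt\eta$. We claim that some subspace $V\subseteq\R^K$ of
dimension at most $J$ satisfies
\begin{equation}\label{eq:subspace}
\nu\{\chi:\dist(u(\chi),V)>\sigma\}\le2\sqrt\eta.
\end{equation}
Suppose not. Call $\chi$ \emph{tame} if $\sum_iE_i(\chi)\le K\sqrt\eta$. By
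\eqref{eq:energy} and Markov's inequality, the characters that are not tame
have measure at most $\sqrt\eta$. Draw $\chi_1,\dots,\chi_J$ in turn, taking
$\chi_l$ from $\nu$ conditioned on the event that it is tame and
\begin{equation}\label{eq:gs}
\dist\big(u(\chi_l),\ \mathrm{span}\{u(\chi_1),\dots,u(\chi_{l-1})\}\big)>\sigma.
\end{equation}
This event always has measure at least $\sqrt\eta$. Hence, given the earlier
draws, $E_i(\chi_l)$ has mean at most $\sqrt\eta$, and it is always at most
$K\sqrt\eta$. Put $\bar E_i=\sum_lE_i(\chi_l)$. Expanding the square gives
$\E\bar E_i^2\le JK\eta+J^2\eta\le2JK\eta$. Fix an outcome for which
\begin{equation}\label{eq:Ebar}
\sum_{i=1}^K\bar E_i^2\le2JK^2\eta.
\end{equation}
For a uniformly random $\omega\in\{\pm1\}^J$, define the vector
$U_\omega=\sum_l\omega_lu(\chi_l)$ and the character
$\chi^\omega=\prod_l\chi_l^{\omega_l}$.

\emph{The vector $U_\omega$ is usually close to $u(\chi^\omega)$.}
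Fix $y\in G$ and write $\chi_l(y)=e^{\iu\theta_l}$ with $|\theta_l|\le\pi$.
Since $|\sin x-x|\le x^2/2$ for all real $x$,
\[
\Big|\im\chi^\omega(y)-\sum_l\omega_l\im\chi_l(y)\Big|
\le\frac12\Big(\sum_l\omega_l\theta_l\Big)^2+\frac12\sum_l\theta_l^2.
\]
We have $\E_\omega(\sum_l\omega_l\theta_l)^4\le3(\sum_l\theta_l^2)^2$ and
$\theta_l^2\le\frac{\pi^2}4|1-\chi_l(y)|^2$. So the $L^2(\omega)$-norm of the
right side is at most
\[
\frac{\sqrt3+1}2\cdot\frac{\pi^2}4\sum_l|1-\chi_l(y)|^2
\le4\sum_l|1-\chi_l(y)|^2.
\]
Average over $y\sim\mu_{t,i}$ and sum over the active $t$. By Minkowski's
inequality, coordinate $i$ of $u(\chi^\omega)-U_\omega$ has $L^2(\omega)$-norm
at most $4\bar E_i$. By \eqref{eq:Ebar},
$\E_\omega\|u(\chi^\omega)-U_\omega\|_2^2\le32JK^2\eta=\sigma^2J/8$. Markov's
inequality gives
\begin{equation}\label{eq:close}
\Pbb_\omega\big\{\|U_\omega-u(\chi^\omega)\|_2^2\le\sigma^2J/4\big\}\ge1/2.
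\end{equation}

\emph{The vector $U_\omega$ is rarely close to any fixed point.}
Fix $z\in\R^K$, and let $o_1,\dots,o_J$ be the Gram--Schmidt orthonormalization
of $u(\chi_1),\dots,u(\chi_J)$. Then $\ip{U_\omega-z}{o_l}=\omega_ld_l+h_l$,
where $d_l>\sigma$ by \eqref{eq:gs} and $h_l$ depends only on
$\omega_{l+1},\dots,\omega_J$. Reveal $\omega_J,\dots,\omega_1$ in this order.
At each step, at least one of the two signs makes
$|\omega_ld_l+h_l|>\sigma$. The number of steps at which this happens therefore
stochastically dominates $\mathrm{Binomial}(J,1/2)$. By Hoeffding's inequality,
\[
\Pbb_\omega\big\{\|U_\omega-z\|_2^2\le\sigma^2J/4\big\}\le e^{-J/8}=e^{-2b}.
\]
The group $G$ has at most $2^b$ characters, so $u(\chi^\omega)$ takes at most
$2^b$ values. By a union bound, the probability in \eqref{eq:close} is at most
$(2/e^2)^b<1/2$. This contradiction proves \eqref{eq:subspace}.

\paragraph{Step 3: Two random datasets.}
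Let $\Gamma=\{\chi:\dist(u(\chi),V)\le\sigma\}$. Let $\Pi$ be the orthogonal
projection onto $(V+\mathrm{span}\{\mathbf 1\})^\perp$, where $\mathbf 1$ is the
all-ones vector in $\R^K$. Since $\sum_j(1-\Pi_{jj})\le J+1\le17b$, at least
$K/2$ indices $j$ have $\Pi_{jj}\ge1/2$. Moreover,
$\sum_j\ip{\Pi\eB_j}{u(\chi)}^2=\|\Pi u(\chi)\|_2^2\le\sigma^2$ for
$\chi\in\Gamma$. So we can fix $j$ with
\[
\Pi_{jj}\ge1/2\qquad\text{and}\qquad
\E_\nu\big[\ind{\chi\in\Gamma}\ip{\Pi\eB_j}{u(\chi)}^2\big]\le2\sigma^2/K.
\]
The vector $v=\Pi\eB_j/\sqrt K$ has entries summing to zero, and
\begin{equation}\label{eq:v}
\|v\|_2\le\frac1{\sqrt K},\quad\|v\|_1\le1,\quad v_j\ge\frac1{2\sqrt K},\quad
\E_\nu\big[\ind{\chi\in\Gamma}\ip v{u(\chi)}^2\big]\le512\eta.
\end{equation}
Let $v^+,v^-\ge0$ be its positive and negative parts, and set
$w^\pm=v^\pm+(1-\|v\|_1/2)\,\mathbf 1/K$. These are probability vectors with
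$w^+-w^-=v$ and $\|w^\pm\|_2\le2/\sqrt K$.

In the random dataset $X^\pm$, the active clients draw their items
independently from $w^\pm$. The other clients behave as in Step 1.

\paragraph{Step 4: The sums are indistinguishable.}
Let $Z^\pm$ be the sum of the active clients' messages, and let $P_\pm$ be the
law of $B+Z^\pm$. The clients with fixed items add an independent term with the
same law in both cases. So it suffices to bound $\|P_+-P_-\|_1$.

Let $\zeta_\pm(\chi)=\E\chi(Z^\pm)$. For the message $Y_t$ of active client $t$
under $X^\pm$, write $\E\chi(Y_t)=1-\alpha_t+\iu\beta_t$ with
$\alpha_t,\beta_t$ real. Then $2\alpha_t=\E|1-\chi(Y_t)|^2\ge\beta_t^2$, and so
\[
|\E\chi(Y_t)-e^{\iu\beta_t}|\le\alpha_t+\beta_t^2/2\le2\alpha_t.
\]
We have $\sum_t\beta_t=\ip{w^\pm}{u(\chi)}$ and
$\sum_t2\alpha_t=\ip{w^\pm}{E(\chi)}$. All factors have modulus at most one, so
taking the product over $t$ gives
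\begin{equation}\label{eq:phase}
\big|\zeta_\pm(\chi)-e^{\iu\ip{w^\pm}{u(\chi)}}\big|
\le\min\{2,\ip{w^\pm}{E(\chi)}\}.
\end{equation}
By \eqref{eq:energy}, the right side has $\nu$-mean at most $\eta$ and
$L^2(\nu)$-norm at most $\sqrt{2\eta}$. The two exponentials differ by at most
$\min\{2,|\ip v{u(\chi)}|\}$. Using \eqref{eq:subspace} and \eqref{eq:v}, we get
\[
\|\zeta_+-\zeta_-\|_{L^2(\nu)}\le2\sqrt{2\eta}+\sqrt{512\eta+8\sqrt\eta}
=O(\eta^{1/4}).
\]

Let $\psi_\pm=\E\phi_{Z^\pm}$, so that $\hat\psi_\pm=\zeta_\pm\hat\phi$ and
$\|\psi_\pm\|_2\le1$. By Jensen's inequality,
$P_\pm=\E\phi_{Z^\pm}^2\ge\psi_\pm^2$ pointwise. Hence, by Parseval's identity
and \eqref{eq:phase},
\[
\|P_\pm-\psi_\pm^2\|_1=1-\|\psi_\pm\|_2^2=\E_\nu(1-|\zeta_\pm|^2)
\le2\,\E_\nu(1-|\zeta_\pm|)\le2\eta.
\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|\psi_+^2-\psi_-^2\|_1\le2\|\psi_+-\psi_-\|_2=2\|\zeta_+-\zeta_-\|_{L^2(\nu)}.
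\]
Thus $\|P_+-P_-\|_1=O(\eta^{1/4})$, with an absolute implied constant. Fix
$\eta$ so that the server's views under $X^+$ and $X^-$ have total variation
distance at most $0.1$.

\paragraph{Step 5: A correct protocol distinguishes them.}
Let $\Delta=r/(n\sqrt K)$. By the choice of $r$ and $K$,
\[
\frac{\eta}{2560}\,b^{-3/2}\le\Delta\le b^{-3/2}.
\]
By \eqref{eq:b}, we can fix $c_0$ small enough that
$50\tau\le\Delta\le c_0^{-3/2}\tau$. Set $C_0=23c_0^{-3/2}$.

The clients that are not active hold distinct items outside $[K]$. So under
either dataset,
\[
\E\|f\|_2^2\le\frac{(n-r)+r+r^2\|w^\pm\|_2^2}{n^2}
\le\frac1n+4\Delta^2\le5\Delta^2.
\]
By Markov's inequality, $\|f\|_2\le23\Delta\le C_0\tau$ with probability at
least $0.99$.

The count $nf_j$ is $\mathrm{Binomial}(r,w_j^\pm)$. Hence $f_j$ has variance at
most $1/n\le\tau^2$, and it lies within $10\tau$ of its mean with probability at
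least $0.99$. By \eqref{eq:v}, the two means differ by
$rv_j/n\ge\Delta/2\ge25\tau$.

By correctness, under either dataset $\hat f_j$ lies within $11\tau$ of the
corresponding mean with probability at least $1-0.25-0.02=0.73$. Comparing
$\hat f_j$ with the midpoint of the two means shows that the server's views
have total variation distance at least $0.46$. This contradicts Step 4.
\end{proof}

\subsection{Proof of Corollary \ref{cor:seed}}

\begin{proof}
Let each client send its message for all $2^R$ values of the shared bits, as one
element of the product group. The server picks a value at random and decodes
that component. This is a private-coin protocol with $2^Rb$ bits and the same
failure probability, so Theorem~\ref{thm:lower} gives
$2^Rb\ge c_0\tau^{-2/3}$. If $b$ is polylogarithmic in $1/\tau$, then
$R\ge(2/3-o(1))\log_2(1/\tau)$.

Conversely, these instances have $H_2(f,\tau)\le C_0^2$. By
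\citet[Section~2]{wu}, a $\cs$ of constant width with $O(\log d)$ rows is
$(\tau,1/8)$-correct on them. We follow the argument of \citet{newman}. There
are at most $d^n$ datasets. By Hoeffding's inequality and a union bound, some
list of $O(n\log d)$ choices of the hashes has the property that, on each of
these instances, at most a quarter of the choices fail. Take its length to be a
power of two. Selecting from the list uses
$\log_2n+\log_2\log_2 d+O(1)=O(\log(1/\tau))$ shared bits.
\end{proof}

\section{Missing Proofs for Section \ref{sec:dp}}

\subsection{Proof of Theorem \ref{thm:dp}}

\begin{proof}
\textbf{Privacy.}
Let $\rho=s/n$ and $\delta'=\delta/10$. First consider the ideal mechanism that
always recovers the samples. Its output is a function of
$(g+Z_1,\ A(f-g)+Z_2)$. The pair $(g,A(f-g))$ is the sum over all clients of
\[
\Phi(x,\xi)=\Big(\frac\xi{Ms}\,\eB_x,\ \Big(\frac1N-\frac\xi{Ms}\Big)a_x\Big),
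\qquad
\|\Phi(x,0)\|_2=\frac1N,\quad\|\Phi(x,1)\|_2\le\frac{\sqrt2}{Ms}.
\]
Consider the client whose item changes, and condition on all other coins. Let
$Q$ be the law of the noisy pair with this client's term deleted. Let $Q_\xi$
be its law with the term $\Phi(x,\xi)$ included.

We use the guarantee of the Gaussian mechanism
\citep[Theorem~A.1]{dworkroth}. For $\epsilon'\in(0,1)$, two Gaussians with
covariance $\sigma^2I$ whose means are at distance at most $D$ satisfy the
$(\epsilon',\delta')$-DP inequality in both directions, provided that
$\sigma>D\sqrt{2\log(1.25/\delta')}/\epsilon'$. Put $\epsilon_0=\epsilon/8$ and
$\epsilon_1=\min\{1/2,\epsilon/(8\rho)\}$. Since $\rho/(Ms)=1/N$, for large
enough $C_1$ this applies to the pair $(Q_\xi,Q)$ with $\epsilon'=\epsilon_\xi$,
for both values of $\xi$.

Let $P_x=(1-\rho)Q_0+\rho Q_1$. Using $e^y\le1+2y$ on $[0,1]$ for the first
line and Jensen's inequality for the second, every event $\mathcal E$ satisfies
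\begin{align*}
P_x(\mathcal E)&\le(1+2\epsilon_0+2\rho\epsilon_1)\,Q(\mathcal E)+\delta'
\le e^{\epsilon/2}Q(\mathcal E)+\delta',\\
P_x(\mathcal E)&\ge e^{-\epsilon_0-\rho\epsilon_1}\max\{Q(\mathcal E)-\delta',0\}
\ge e^{-\epsilon/2}\big(Q(\mathcal E)-\delta'\big).
\end{align*}
The law $Q$ does not depend on $x$. Hence
$P_x(\mathcal E)\le e^\epsilon P_{x'}(\mathcal E)+3\delta'$ for all items
$x,x'$, and this inequality is preserved by averaging over the other coins.

The actual mechanism differs from the ideal one only when it aborts, which has
probability at most $\delta'$. This adds at most
$(1+e^\epsilon)\delta'\le4\delta'$, for a total of $7\delta'\le\delta$.

\textbf{Accuracy.}
Increasing $\kappa$ does not affect the error bound of Theorem~\ref{thm:fix}.
Each coordinate of $Z_1+A^\top Z_2$ has law $\mathcal N(0,2\sigma^2)$. So all
coordinates are at most $2\sigma\sqrt\lambda$ in absolute value, except with
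probability $2de^{-\lambda}\le p$. Finally, $Ms\ge W\log(2/\delta)$ implies
$\sqrt{\log(2/\delta)}/(Ms)\le1/\sqrt{MWs}$. Adding the bound of
Theorem~\ref{thm:fix} completes the proof.
\end{proof}

\end{document}
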